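# Lazy Conditional Gradient Sliding with Cube-Root Gradient Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized projection-free method that minimizes an $L$-smooth convex function over a convex set of diameter $D$ and Gaussian width $w$ with $\tilde{\mathcal O}((Lw^2/\epsilon)^{1/3})$ gradient evaluations. On a polytope with $m$ vertices, $w\le D\sqrt{2\ln m}$. Whenever this improves on the $\mathcal O(\sqrt{LD^2/\epsilon})$ gradients of conditional gradient sliding, the method still makes only the optimal $\mathcal O(LD^2/\epsilon)$ calls to a linear optimization or weak separation oracle. We prove lower bounds that match up to logarithmic factors. We also show that randomization is necessary: in high dimension, deterministic methods need $\Omega(\sqrt{LD^2/\epsilon})$ gradients even on simplices.

## 1. Introduction

We study the convex program

$$f^*:=\min_{x\in X}f(x),\tag{1.1}$$

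where $X\subseteq\mathbb R^n$ is convex and compact and the convex function $f$ satisfies, in the Euclidean norm,

$$\|f'(x)-f'(y)\|\le L\|x-y\|,\qquad\forall x,y\in X.\tag{1.2}$$

A projection-free method learns about $f$ from a first-order (FO) oracle, which returns $f(x)$ and $f'(x)$. It learns about $X$ from a linear optimization (LO) oracle, which returns a minimizer of a linear function over $X$. The basic question is how few calls to each oracle suffice to find an $\epsilon$-solution, that is, a point $\bar x\in X$ with $f(\bar x)-f^*\le\epsilon$.

On a set of diameter $D$, the conditional gradient method of Frank and Wolfe (1956) calls each oracle $\mathcal O(LD^2/\epsilon)$ times, and its LO count cannot be improved (Jaggi, 2013; Lan, 2013). Conditional gradient sliding (Lan and Zhou, 2016) keeps this LO count and lowers the FO count to $\mathcal O(\sqrt{LD^2/\epsilon})$. The conditional accelerated lazy gradient descent (CALGD) method of Lan, Pokutta, Zhou and Zink (2017) attains both bounds with the cheaper weak separation oracle of Braun et al. (2017). Dubois-Taine et al. (2022) obtain the same exponents with randomly perturbed LO calls that can be made in parallel.

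These two bounds are usually described as optimal. However, the gradient lower bound comes from the Euclidean ball, where projection is trivial, whereas projection-free methods are mostly used on polytopes and spectrahedra. For the $\ell_1$-ball, Guzmán (2015) asked whether the accelerated rate can be beaten, and this was recently answered affirmatively. Ouyang (2026) treated quadratics, and Bullins et al. (2026) and Martínez-Rubio and Guzmán (2026) treated Lipschitz functions. Martínez-Rubio et al. (2026) and Loginov et al. (2026) treated smooth functions, for which $\tilde{\mathcal O}(\epsilon^{-1/3})$ gradients suffice.

These works assume that the feasible set is explicitly known. The method of Loginov et al. (2026), which is the closest to ours, intersects it with all cuts generated so far and follows the Steiner point of the intersection. The analysis uses the fact that Steiner points of nested sets move little (Bubeck et al., 2020). Each Steiner point is estimated by averaging the solutions of many random linear programs with a growing list of side constraints. An LO oracle for $X$ does not solve such programs, and at the required sampling accuracy a budget of $\mathcal O(1/\epsilon)$ leaves only about one LO call per program. This leaves open whether a projection-free method can use fewer gradients than sliding without paying in LO calls.

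**Contributions**

We show that it can. Let $w$ bound the Gaussian width of $X$. Our *transported conditional gradient sliding* (TCGS) method queries $f$ only at feasible points and accesses $X$ only by weak separation. It finds an $\epsilon$-solution with

$$\mathcal O\Big\{\ell\,\big(\tfrac{Lw^2}{\epsilon}\big)^{1/3}\Big\}\ \text{FO calls}\qquad\text{and}\qquad \mathcal O\Big\{\tfrac{LD^2}{\epsilon}+\ell^2\big(\tfrac{Lw^2}{\epsilon}\big)^{1/3}\Big\}\ \text{expected weak separation calls},$$

where $\ell$ is a logarithm with no explicit dependence on $n$ (Corollary 6). Whenever the first bound improves on sliding, the second is $\mathcal O(LD^2/\epsilon)$. To our knowledge no such method was known.

The main new tool is a replacement for the Steiner point. We never optimize the Lagrange multiplier of a cut. Instead we prescribe it through a fixed one-dimensional transport map of the Gaussian measure. One sample then costs one linear optimization over the original set $X$, however many cuts have accumulated.

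We also prove three lower bounds.

- Every randomized method needs $\tilde\Omega(\min\{\sqrt{LD^2/\epsilon},(Lw^2/\epsilon)^{1/3}\})$ gradients.
- Every randomized method needs $\tilde\Omega(LD^2/\epsilon)$ LO calls.
- Every deterministic method with a dimension-free LO count needs $\Omega(\sqrt{LD^2/\epsilon})$ gradients, even when $w\le D$.

The joint oracle complexity in terms of $L,D,w,\epsilon$ is thus determined up to logarithms. Randomization yields a polynomial speed-up here, although it does not change the exponent on the explicitly given $\ell_1$-ball (Loginov et al., 2026).

Finally, we extend the method to other problem classes. Suppressing logarithms and the dependence on $w$, the pairs (first-order calls, weak separation calls) improve as follows.

- For non-smooth problems with exact subgradients at feasible points, $(\epsilon^{-2},\epsilon^{-4})$ becomes $(\epsilon^{-1},\epsilon^{-3})$.
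- For structured saddle point problems, $(\epsilon^{-1},\epsilon^{-2})$ becomes $(\epsilon^{-2/3},\epsilon^{-2})$.
- For monotone variational inequalities we obtain $(\epsilon^{-1/2},\epsilon^{-3/2})$.

All results concern oracle complexity with exact first-order information. We make no claim about practical running times.

### 1.1 Notation and terminology

We write $l_f(x;y):=f(x)+\langle f'(x),y-x\rangle$ and $\sigma_X(y):=\max_{x\in X}\langle y,x\rangle$. Inside expectations, $g,g'$ are independent standard Gaussian vectors in $\mathbb R^n$ and $\xi$ is a standard Gaussian scalar. The Gaussian width of $X$ is $w(X):=\mathbb E\,\sigma_X(g)$, which is invariant under translations. We are given a point of $X$ and numbers

$$D\ge\max_{x,y\in X}\|x-y\|,\qquad w\ge\max\{w(X),D\}.$$

Requiring $w\ge D$ loses only a constant, since the diameter is at most $\sqrt{2\pi}\,w(X)$.

For a fixed $\alpha\ge1$, the weak separation oracle $\mathrm{LOsep}(c,x,\Phi)$ takes $c\in\mathbb R^n$, $x\in X$ and $\Phi>0$. A *positive* call returns some $v\in X$ with $\langle c,x-v\rangle>\Phi/\alpha$. A *negative* call only reports that $\langle c,x-v\rangle\le\Phi$ for all $v\in X$. One LO call simulates one LOsep call. Answers may depend in any measurable way on the past, but not on future random draws. The notation $\mathcal O$ hides absolute constants and a factor $\alpha^2$, and a tilde also hides logarithms.

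## 2. Transported Conditional Gradient Sliding

### 2.1 The algorithm

We place the origin at the initial point, so that $x_0=0\in X$ and $\|x\|\le D$ on $X$. We assume that we know a number

$$\Delta_0\ge\sup_{z,x\in X}\langle f'(z),x_0-x\rangle.\tag{2.1}$$

In particular $f(x_0)-f^*\le\Delta_0$. Under (1.2) we can arrange $\Delta_0=2LD^2$: take any $\bar x\in X$ and let $x_0$ minimize $\langle f'(\bar x),\cdot\rangle$ over $X$ to accuracy $LD^2$. This costs one FO call and either one LO call or, by Lemma 1 below, $\mathcal O(\log(2+\|f'(\bar x)\|/(LD)))$ LOsep calls. We omit this one-time cost from our bounds.

A *cut* is a pair $(a,b)$ with $\|a\|=1$, and $x$ *satisfies* it if $\langle a,x\rangle\le b$. The method uses two subroutines. The lazy conditional gradient procedure $\mathrm{LCG}(c,\beta,u,\eta)$ returns $x\in X$ with

$$\langle c+\beta(x-u),x-v\rangle\le\eta,\qquad\forall v\in X.\tag{2.2}$$

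The procedure $\mathrm{Center}(\mathcal C,\delta)$ takes a list $\mathcal C$ of cuts and may append further cuts to it. It either returns a point of $X$ or reports that the list is *full*.

---
**Algorithm 1** Transported conditional gradient sliding (TCGS)

**Input:** $\Delta_0$, number of phases $S$, parameters $\delta_s>0$ and $\gamma_s\in(0,1]$, and the parameter $\ell$ of Center.

Set $y=x_0$ and $F=f(x_0)$. **For** $s=1,\dots,S$:

1. Set $\Delta_s=2^{-s}\Delta_0$, $\beta_s=\Delta_s/(18\delta_s^2)$ and $K_s=\lceil4/\gamma_s\rceil$. Let $\mathcal C$ be empty and $p=\mathrm{Center}(\mathcal C,\delta_s)$.
2. If Center has reported *full*, or this phase has made $K_s$ serious steps, end the phase.
3. Compute $z=(1-\gamma_s)y+\gamma_sp$ and $x=\mathrm{LCG}(f'(z),\beta_s,p,\Delta_s/4)$.
4. *Serious step.* If
$$l_f(z;x)+\tfrac{\beta_s}2\|x-p\|^2\le F-\tfrac{\Delta_s}2,\tag{2.3}$$
set $y\leftarrow(1-\gamma_s)y+\gamma_sx$ and $F\leftarrow F-\gamma_s\Delta_s/4$, and go to Line 2.
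5. *Null step.* If $x=p$, end the phase. Otherwise let $a=(p-x)/\|p-x\|$, append $(a,\langle a,p\rangle-3\delta_s)$ to $\mathcal C$, set $p=\mathrm{Center}(\mathcal C,\delta_s)$, and go to Line 2.

**Output:** $y$.

---

Line 3 is the sliding step of CALGD with a different prox-center: $p$ is computed from the cuts, and it changes only after a null step. The use of a level and the split into two kinds of steps follow accelerated level methods (Lan, 2015; Loginov et al., 2026). A phase makes about $L\delta_s^2/\Delta_s$ serious steps, and we will show that about $w/\delta_s$ null steps suffice. Balancing the two counts gives the exponent $1/3$. To keep the optimal LOsep count, Center must spend only about $D^2/\delta_s^2$ calls per cut.

### 2.2 The lazy conditional gradient procedure

The following is a variant of the procedures of Braun et al. (2017) and Lan et al. (2017). We include its analysis because our negative calls return no maximizer.

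---
**Procedure 1** $\mathrm{LCG}(c,\beta,u,\eta)$, for $\beta\ge0$ and $\eta>0$

Let $\psi(x)=\langle c,x\rangle+\frac\beta2\|x-u\|^2$. Set $x=0$ and $\Phi=\eta$.

1. While $\mathrm{LOsep}(\psi'(x),x,\Phi)$ is positive, double $\Phi$.
2. If $\Phi=\eta$, return $x$. Otherwise halve $\Phi$.
3. While $\mathrm{LOsep}(\psi'(x),x,\Phi)$ returns a point $v$, replace $x$ by a minimizer of $\psi$ on $[x,v]$. Then go to Line 2.

---

**Lemma 1** *Procedure 1 returns a point satisfying (2.2). With $\Phi_0:=\sigma_X(\beta u-c)$, it makes $\mathcal O\{\log(2+\Phi_0/\eta)+\beta D^2/\eta\}$ LOsep calls.*

**Proof** Line 2 is always reached right after a negative call at the current $(x,\Phi)$, which gives (2.2). A positive call in Line 1 requires $\Phi<\alpha\Phi_0$, so there are $J\le1+\log_2(1+\alpha\Phi_0/\eta)$ doublings.

On entering Line 3, convexity gives $\psi(x)-\min_X\psi\le2\Phi$. Each positive call lowers $\psi$ by at least

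$$\max_{t\in[0,1]}\Big\{\tfrac{t\Phi}{\alpha}-\tfrac{t^2\beta D^2}2\Big\}\ge\min\Big\{\tfrac{\Phi}{2\alpha},\tfrac{\Phi^2}{2\alpha^2\beta D^2}\Big\}.$$

Hence Line 3 makes at most $1+4\alpha+4\alpha^2\beta D^2/\Phi$ calls. Summing over $\Phi=2^j\eta$ for $0\le j<J$ gives the bound. ∎

### 2.3 The transported center procedure

By duality, the support function of $X\cap\{x:\langle a,x\rangle\le b\}$ at $g$ equals $\inf_{\lambda\ge0}\{\sigma_X(g-\lambda a)+\lambda b\}$. Any fixed rule for choosing $\lambda\ge0$ therefore gives an upper bound that one LO call evaluates. A constant $\lambda$ translates the Gaussian measure, and the second-order effect of a translation can cancel the gain from a shallow cut. We instead let $\lambda$ depend on $\langle a,g\rangle$ so that the Gaussian density is multiplied by an *affine* function. Apart from a tail correction, there is then no second-order effect.

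Fix $\ell\ge2$ and let $\kappa:=1/\sqrt{2\ell}\le1/2$. Let $\varphi$ and $P$ be the standard normal density and distribution function. Let $Q$ be the distribution function of the density

$$q(v):=\varphi(v)(1-\kappa v)_+/Z,\qquad Z:=\mathbb E(1-\kappa\xi)_+\ge1.$$

The function $Q$ maps $(-\infty,1/\kappa)$ onto $(0,1)$ with a positive continuous derivative. So we can define the continuously differentiable functions

$$\tau(v):=Q^{-1}(P(v)),\qquad\lambda(v):=v-\tau(v).\tag{2.4}$$

The variable $\tau(\xi)$ has density $q$.

**Lemma 2** *We have $\lambda\ge0$ and $0\le\lambda'\le1$. Moreover, every continuously differentiable $\psi:\mathbb R\to\mathbb R$ with $|\psi'|\le G$ satisfies*

$$\big|\mathbb E\psi(\tau(\xi))-\mathbb E\psi(\xi)+\kappa\,\mathbb E\psi'(\xi)\big|\le\kappa Ge^{-\ell}.\tag{2.5}$$

**Proof** Since $q/\varphi$ is nonincreasing, $Q\ge P$, and hence $\tau(v)\le v$.

Next we show $0<\tau'\le1$, which is a one-dimensional case of the contraction theorem of Caffarelli (2000). Fix $v$ and let $\rho(u):=q(\tau(v)+u)/\varphi(v+u)$. This function is log-concave, being an exponential times the positive part of an affine function. Because $Q(\tau(v))=P(v)$, the average of $\rho$ with weight $\varphi(v+u)$ equals $1$ on each of the half-lines $u<0$ and $u>0$. So $\rho\ge1$ somewhere on each half-line, and log-concavity gives $\rho(0)\ge1$. Finally, $\tau'(v)=1/\rho(0)$.

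Adding a constant to $\psi$ does not affect (2.5), so assume $\mathbb E\psi(\tau(\xi))=0$. Gaussian integration by parts gives

$$0=\mathbb E[\psi(\xi)(1-\kappa\xi)_+]=\mathbb E\psi(\xi)-\kappa\,\mathbb E\psi'(\xi)+\mathbb E[\psi(\xi)(\kappa\xi-1)_+].$$

We have $\mathbb E|\tau(\xi)|\le\mathbb E[|\xi|(1+\kappa|\xi|)]\le2\le1/\kappa$. Thus $|\psi(v)|\le G\,\mathbb E|v-\tau(\xi)|\le2Gv$ for $v\ge1/\kappa$. Integrating by parts again, the last term above is at most

$$2G\,\mathbb E[\xi(\kappa\xi-1)_+]=2G\kappa\,\mathrm{Prob}\{\xi>1/\kappa\}\le\kappa Ge^{-\ell}$$

in absolute value. ∎

We start from the smoothed support function $h_0(y):=\mathbb E\,\sigma_X(y+g')$, familiar from perturbed optimizers (Berthet et al., 2020). It is convex and $D$-Lipschitz, and $h_0\ge\sigma_X$ by Jensen's inequality. Its gradient $\nabla h_0(y)=\mathbb E[g'\sigma_X(y+g')]$ is also $D$-Lipschitz, since for every unit vector $a$,

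$$\langle a,\nabla h_0(y)-\nabla h_0(y')\rangle\le D\|y-y'\|\,\mathbb E|\langle a,g'\rangle|\le D\|y-y'\|.$$

Given cuts $(a_1,b_1),\dots,(a_t,b_t)$, define

$$\mathcal T_i(g):=g-\lambda(\langle a_i,g\rangle)a_i,\qquad h_i(g):=h_{i-1}(\mathcal T_i(g))+b_i\lambda(\langle a_i,g\rangle).\tag{2.6}$$

The functions $h_i$ need not be convex. The *potential* and the *transported center* are

$$U_t:=\mathbb E\,h_t(g),\qquad c_t:=\mathbb E\,\nabla h_t(g),$$

where the cuts are held fixed in the expectations.

To evaluate $h_t$ at $g$, set $g_t=g$ and compute, for $i=t,\dots,1$,

$$\lambda_i=\lambda(\langle a_i,g_i\rangle),\qquad\theta_i=\lambda'(\langle a_i,g_i\rangle),\qquad g_{i-1}=g_i-\lambda_ia_i.\tag{2.7}$$

Let $A_i(v):=v-\theta_i(\langle a_i,v\rangle-b_i)a_i$ and $\Pi_g:=A_t\circ\dots\circ A_1$. Neither (2.7) nor $\Pi_g$ requires an oracle call.

**Lemma 3** *Suppose that $R\ge D$ and $|b_i|\le R$ for all $i$.*

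*a) For all $g\in\mathbb R^n$ and $x\in X$, we have $h_t(g)\ge\langle g,x\rangle+\sum_{i\le t}\lambda_i(b_i-\langle a_i,x\rangle)$. In particular, $U_t\ge0$ if some point of $X$ satisfies all the cuts.*

*b) We have $\nabla h_t(g)=\Pi_g(\nabla h_0(g_0))$. The map $\Pi_g$ is affine and nonexpansive, $\|\Pi_g(0)\|\le tR$, and $\|\nabla h_t(g)\|\le(t+1)R$.*

*c) We have $U_0\le\sqrt2\,w$ and, for $t\ge1$,*

$$U_t\le U_{t-1}-\kappa\big(\langle a_t,c_{t-1}\rangle-b_t\big)+\kappa(t+1)Re^{-\ell}.\tag{2.8}$$

**Proof** Unrolling (2.6) gives $h_t(g)=h_0(g_0)+\sum_i\lambda_ib_i$ with $g_0=g-\sum_i\lambda_ia_i$. Part a) follows from $h_0(g_0)\ge\langle g_0,x\rangle$ and $\lambda_i\ge0$.

The chain rule gives $\nabla h_i(g_i)=A_i(\nabla h_{i-1}(g_{i-1}))$. The linear part $I-\theta_ia_ia_i^T$ of $A_i$ has norm at most $1$ by Lemma 2, and $\|A_i(0)\|\le R$. Together with $\|\nabla h_0\|\le D$, this proves b).

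For c), note that $U_0=\mathbb E\,\sigma_X(g+g')=\sqrt2\,w(X)$. Write $g=g^\perp+\xi a_t$, where $g^\perp$ is orthogonal to $a_t$ and independent of $\xi$. For fixed $g^\perp$ let $\psi(v):=h_{t-1}(g^\perp+va_t)-b_tv$. Then

$$h_t(g)-h_{t-1}(g)=\psi(\tau(\xi))-\psi(\xi),\qquad\psi'(\xi)=\langle a_t,\nabla h_{t-1}(g)\rangle-b_t,$$

and $|\psi'|\le(t+1)R$ by b). Apply (2.5) and average over $g^\perp$. ∎

Inequality (2.8) is linear in the depth of the cut, whereas a projection step only guarantees a gain quadratic in the depth. This is the source of the faster rate.

Two difficulties remain. First, $c_t$ may lie outside $X$. In that case an approximate projection supplies another deep cut. Second, our bound on $\|\nabla h_t\|$ grows with $t$, so plain averaging could need too many oracle calls. However, the large part $\Pi_g(0)$ of the gradient does not involve $X$, and we sample it separately at no oracle cost.

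For $\delta>0$ set

$$M:=\Big\lceil\tfrac{16w}{\kappa\delta}+\ell\Big\rceil,\quad R:=D+3\delta,\quad B:=\Big\lceil\big(\tfrac{64D}\delta\big)^2\Big\rceil,\quad B':=\Big\lceil\big(\tfrac{64MR}\delta\big)^2\Big\rceil.\tag{2.9}$$

---
**Procedure 2** $\mathrm{Center}(\mathcal C,\delta)$

1. If $\mathcal C$ contains $M$ cuts, report *full* and stop.
2. For $j=1,\dots,B$ in turn, draw fresh standard Gaussians $g^j,\tilde g^j$, obtain $g^j_0$ from $g^j$ by (2.7), and set $v^j=\mathrm{LCG}\big(-g^j_0-\tilde g^j,0,0,\tfrac{\delta^2}{128D}\big)$.
3. Draw fresh standard Gaussians $\hat g^1,\dots,\hat g^{B'}$ and set
$$u=\frac1B\sum_{j=1}^B\big[\Pi_{g^j}(v^j)-\Pi_{g^j}(0)\big]+\frac1{B'}\sum_{j=1}^{B'}\Pi_{\hat g^j}(0).\tag{2.10}$$
4. Set $p=\mathrm{LCG}(0,1,u,\delta^2)$. If $\|u-p\|\le2\delta$, return $p$.
5. Let $a=(u-p)/\|u-p\|$, append $(a,\langle a,p\rangle+\delta/2)$ to $\mathcal C$, and go to Line 1.

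---

**Theorem 4** *Let $\ell\ge12+4\ln(1+w/\delta)$. Suppose Procedure 2 is first called with an empty list. Whenever it returns a point $p$, suppose the caller either stops, or appends a cut $(a,\langle a,p\rangle-3\delta)$ and calls it again. The unit vector $a$ may depend on the entire past.*

*a) Every cut appended in Line 5 is satisfied by all points of $X$.*

*b) With probability at least $1-e^{-\ell}$, either the list never becomes full or $U_M\le-2w$. In the latter case no point of $X$ satisfies all the cuts.*

*c) The expected total number of LOsep calls made by the procedure is $\mathcal O\{M\ell(1+D^2/\delta^2)\}$.*

**Proof** In Line 5, (2.2) gives $\langle a,x-p\rangle\le\delta^2/\|u-p\|<\delta/2$ for all $x\in X$. This proves a).

Since $\|p\|\le D$, all cuts have $|b_i|\le R$. Let $u_t$ be the estimate (2.10) computed when the list has $t$ cuts. A cut from Line 5 has $\langle a,u\rangle-b=\|u-p\|-\delta/2>\delta$. A cut from the caller has $\langle a,u\rangle-b\ge3\delta-\|u-p\|\ge\delta$. Hence

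$$\langle a_t,u_{t-1}\rangle-b_t\ge\delta\qquad\text{for every cut.}\tag{2.11}$$

With $r:=1+w/\delta$ we have $M+1\le23\ell r$ and $R\le3r\delta$. Also $\ell\le e^{\ell/2}$ and $276r^2\le e^{\ell/2}$. Therefore

$$(M+1)Re^{-\ell}\le\delta/4.\tag{2.12}$$

*Bias.* Let $\eta=\delta^2/(128D)$. Condition on $g^j$ and on everything that preceded it, and let $\bar v$ be the conditional mean of $v^j$. By (2.2), $\langle g_0^j+\tilde g^j,v^j\rangle\ge\sigma_X(g_0^j+\tilde g^j)-\eta$. So for every vector $d$, with the expectation conditional as above,

$$h_0(g_0^j+d)\ge\mathbb E\langle g_0^j+d+\tilde g^j,v^j\rangle\ge h_0(g_0^j)-\eta+\langle d,\bar v\rangle.$$

The left side is at most $h_0(g_0^j)+\langle d,\nabla h_0(g_0^j)\rangle+\frac D2\|d\|^2$. Taking $d=(\bar v-\nabla h_0(g_0^j))/D$ yields

$$\|\bar v-\nabla h_0(g_0^j)\|\le\sqrt{2D\eta}=\delta/8.$$

Now use Lemma 3.b) and average over $g^j$. Given the past, each summand of the first average in (2.10) has mean within $\delta/8$ of $c_t-\mathbb E\,\Pi_g(0)$. Each summand of the second average has mean $\mathbb E\,\Pi_g(0)$.

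*Fluctuation.* It follows that $\|u_t-c_t\|\le\delta/8+\omega_t$, where $\omega_t$ is the sum of the norms of two averages of martingale differences. The differences have norm at most $2D$ in the first average and at most $2MR$ in the second.

By Pinelis (1994, Theorem 3.5), an average of $k$ martingale differences in a Hilbert space, each of norm at most $b$, has norm at least $y$ with probability at most $2\exp(-ky^2/(2b^2))$. With (2.9), and conditionally on the history before $u_t$ is computed, this gives $\mathrm{Prob}\{8\omega_t/\delta\ge v\}\le4e^{-2v^2}$. Therefore

$$\mathbb E\,e^{8\omega_t/\delta}\le1+4\int_0^\infty e^{v-2v^2}dv\le1+4e^{1/8}\sqrt{\pi/2}\le e^2.$$

Set $\omega_t=0$ if $u_t$ is never computed. Iterated conditioning and Markov's inequality show that $\sum_{t<M}\omega_t\le3M\delta/8$ with probability at least $1-e^{-M}\ge1-e^{-\ell}$.

On this event, if the list becomes full, then $\sum_{t<M}\|u_t-c_t\|\le M\delta/2$. Summing (2.8) and using (2.11), (2.12) and (2.9), we obtain

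$$U_M\le\sqrt2\,w-\kappa M\delta\big(1-\tfrac12-\tfrac14\big)\le(\sqrt2-4)w\le-2w.$$

Together with Lemma 3.a), this proves b).

*Cost.* Lines 2–4 are executed at most $M$ times. The maps $\mathcal T_i$ are nonexpansive and $g_0=\mathcal T_1\circ\dots\circ\mathcal T_t(g)$, so telescoping gives

$$\|g_0-g\|\le\sum_{i\le t}\|\mathcal T_i(g)-g\|=\sum_{i\le t}\lambda(\langle a_i,g\rangle).$$

Applying (2.5) to $\psi(v)=v$ gives $\mathbb E\lambda(\xi)\le2\kappa\le1$. Hence $\mathbb E\,\sigma_X(g_0+g')\le\sqrt2\,w+MD$. By Lemma 1, Jensen's inequality and (2.12), each of the $B$ samples costs $\mathcal O(\ell)$ calls in expectation. Since $\|u\|\le(M+1)R$, Line 4 costs $\mathcal O(\ell+D^2/\delta^2)$ calls. This proves c). ∎

### 2.4 The convergence properties of TCGS

We state the main theorem under an inexact smoothness condition, in the manner of Nesterov (2015), so that it also covers Section 4.1. Let $M_s$ be the value of $M$ in (2.9) for $\delta=\delta_s$.

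**Theorem 5** *Let $f$ be convex with (sub)gradients $f'$, let (2.1) hold, and let $\Lambda\in(0,1)$. Suppose that for $s=1,\dots,S$,*

$$f(y)\le l_f(x;y)+\tfrac{\beta_s}{2\gamma_s}\|y-x\|^2+\tfrac{\gamma_s\Delta_s}4,\qquad\forall x,y\in X,\tag{2.13}$$

$$\ell\ge12+S+\ln\tfrac1\Lambda+4\ln\big(1+\tfrac w{\delta_s}\big).\tag{2.14}$$

*a) With probability at least $1-\Lambda$, the output of Algorithm 1 satisfies $f(y)-f^*\le\Delta_S$.*

*b) The algorithm makes at most $1+\sum_s(K_s+M_s)$ FO calls, all at points of $X$.*

*c) Its expected number of LOsep calls is*

$$\mathcal O\Big\{\sum_{s=1}^S\Big[K_s\big(\ell+\tfrac{D^2}{\delta_s^2}\big)+M_s\ell\big(1+\tfrac{D^2}{\delta_s^2}\big)\Big]\Big\}.\tag{2.15}$$

**Proof** Fix a phase, drop the index $s$, and let $x^*$ solve (1.1). We first show that $f(y)\le F$ is preserved. In a serious step the new point $y^+$ satisfies $y^+-z=\gamma(x-p)$. By (2.13), convexity and (2.3),

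$$f(y^+)\le(1-\gamma)\,l_f(z;y)+\gamma\Big[l_f(z;x)+\tfrac\beta2\|x-p\|^2\Big]+\tfrac{\gamma\Delta}4\le F-\tfrac{\gamma\Delta}4.$$

Next consider a null step at which $F-f^*>\Delta$, and let $r=\|p-x\|$. Since (2.3) fails and $l_f(z;x^*)\le f^*$,

$$\langle f'(z),x-x^*\rangle>\tfrac\Delta2-\tfrac{\beta r^2}2.$$

By (2.2), $\beta\langle p-x,x-x^*\rangle\ge\langle f'(z),x-x^*\rangle-\Delta/4$. Adding $\beta r^2$ to both sides gives

$$\beta\langle p-x,p-x^*\rangle>\tfrac\Delta4+\tfrac{\beta r^2}2\ge r\sqrt{\beta\Delta/2}=3\beta r\delta.\tag{2.16}$$

Thus $x\ne p$, and $x^*$ satisfies the cut appended in this step.

By (2.14), the event of Theorem 4.b) holds in all phases with probability at least $1-Se^{-\ell}\ge1-\Lambda$. On this event we show by induction that $F-f^*\le\Delta_s$ after phase $s$. The case $s=0$ follows from (2.1).

Suppose that a phase starts with $F-f^*\le2\Delta$ and ends with $F-f^*>\Delta$. Since $F$ never increases, (2.16) applies to all its null steps. We rule out each way in which the phase could have ended.

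- It did not make $K$ serious steps, since these lower $F$ by at least $\Delta$.
- It did not meet $x=p$ in a null step, by (2.16).
- Its list did not become full, since $x^*$ satisfies every cut by (2.16) and Theorem 4.a).

This contradiction proves a).

Each phase executes Line 3 at most $K_s+M_s$ times, and $z$ is a convex combination of points of $X$. This proves b).

In Line 3, (2.1) gives $\sigma_X(\beta_sp-f'(z))\le\beta_sD^2+\Delta_0$. By Lemma 1, the LCG call there makes $\mathcal O(s+D^2/\delta_s^2)$ LOsep calls, and $s\le\ell$. Adding the bound of Theorem 4.c) gives c). ∎

We now choose the parameters for smooth problems.

**Corollary 6** *Assume (1.2), and let $0<\epsilon\le LD^2$, $\Delta_0=2LD^2$ and $S=\lceil\log_2(\Delta_0/\epsilon)\rceil$. Set*

$$N_s=\big(\tfrac{Lw^2}{\Delta_s}\big)^{1/3},\quad\ell=12+S+\ln\tfrac1\Lambda+4\ln(1+N_S),\quad\delta_s=\tfrac{\sqrt\ell\,w}{N_s},\quad\gamma_s=\tfrac1{18\ell N_s},\tag{2.17}$$

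*so that $\ell=\mathcal O(\log\frac{2Lw^2}{\Lambda\epsilon})$. Then TCGS finds an $\epsilon$-solution with probability at least $1-\Lambda$. The number of FO calls and the expected number of LOsep calls are, respectively,*

$$\mathcal O\Big\{\ell\,\big(\tfrac{Lw^2}\epsilon\big)^{1/3}\Big\}\qquad\text{and}\qquad\mathcal O\Big\{\tfrac{LD^2}\epsilon+\ell^2\big(\tfrac{Lw^2}\epsilon\big)^{1/3}\Big\}.\tag{2.18}$$

**Proof** We have $N_s\ge1$, $\beta_s/\gamma_s=L$ and $w/\delta_s\le N_S$, so (2.13) and (2.14) hold. Moreover,

$$K_s=\mathcal O(\ell N_s),\qquad M_s=\mathcal O(N_s+\ell),\qquad\tfrac{D^2}{\delta_s^2}=\tfrac{N_s^2D^2}{\ell w^2}.$$

Using $2\ell N_s^2\le N_s^3+\ell^2N_s$ and $D\le w$, the $s$-th term of (2.15) is

$$\mathcal O\big(N_s^3D^2/w^2+\ell^2N_s\big)=\mathcal O\big(LD^2/\Delta_s+\ell^2N_s\big).$$

The sums over $s$ are geometric and $\epsilon/2<\Delta_S\le\epsilon$, which gives (2.18). ∎

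If $\ell(Lw^2/\epsilon)^{1/3}\le\sqrt{LD^2/\epsilon}$, then squaring shows that the second bound in (2.18) is $\mathcal O(LD^2/\epsilon)$. Otherwise we may run CALGD. The better of the two methods therefore uses

$$\tilde{\mathcal O}\Big\{\min\Big[\big(\tfrac{LD^2}\epsilon\big)^{1/2},\big(\tfrac{Lw^2}\epsilon\big)^{1/3}\Big]\Big\}\ \text{gradients and}\ \ \mathcal O\big\{\tfrac{LD^2}\epsilon\big\}\ \text{LO calls}.\tag{2.19}$$

For a polytope with $m$ vertices we may take $w=D\sqrt{2\ln m}$. When $m$ is polynomial in $n$, the gain begins once $LD^2/\epsilon$ exceeds a polylogarithm of $n$.

The gain also occurs for the Birkhoff, Hamiltonian cycle and cut polytopes on $k$ nodes and for the $k\times k$ spectrahedron. These sets have dimension of order $k^2$, but $w^2=\tilde{\mathcal O}(kD^2)$. Up to logarithms, our FO bound is then below both the sliding bound and the $\tilde{\mathcal O}(k^2)$ bound of cutting-plane methods when $k^2\ll LD^2/\epsilon\ll k^5$.

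Apart from oracle calls, the method performs polynomially many vector operations and evaluations of the scalar functions $\lambda$ and $\lambda'$ in expectation. We treat these evaluations as exact.

## 3. Lower complexity bounds

In this section a method knows $n,L,D,w$ and that $0\in X$. It may call the FO oracle anywhere in $\mathbb R^n$, and it has an exact LO oracle. No span or convex hull restriction is imposed.

### 3.1 Deterministic methods

We combine the quadratic chain of Nesterov (2004) with a feasible set on which deterministic LO calls reveal nothing beyond the gradients.

**Theorem 7** *Let $n\ge2N+T+2$, and consider a deterministic method that makes at most $N$ FO calls and $T$ LO calls. There are a simplex $X$ with $N+2$ vertices, diameter $D$ and $w(X)\le D$, an LO oracle for $X$, and a convex quadratic $f$ satisfying (1.2), such that the output $\hat x$ has*

$$f(\hat x)-f^*\ge\frac{LD^2}{8(N+1)^2}.$$

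**Proof** We may assume that exactly $N$ FO calls are made. Let $r=D/\sqrt{N+1}$. For orthonormal vectors $u_1,\dots,u_{N+1}$, put $v_j=r\sum_{i\le j}u_i$ and

$$X=\mathrm{conv}\{v_0,\dots,v_{N+1}\},\qquad f(x)=\tfrac L8\Big[(r-\langle u_1,x\rangle)^2+\sum_{i=1}^N\langle u_i-u_{i+1},x\rangle^2\Big].$$

Then $f$ satisfies (1.2), $f^*=f(v_{N+1})=0$, and $X$ has diameter $D$. The sequence $\langle g,v_j\rangle/r$ is distributed as a Brownian motion at integer times. The reflection principle therefore gives $w(X)\le D\sqrt{2/\pi}$.

Choose $u_i$ when the $i$-th FO query arrives, orthogonal to $u_1,\dots,u_{i-1}$ and to all FO and LO queries so far, including the current one. Choose $u_{N+1}$ in the same way at the end, orthogonal also to $\hat x$. The bound on $n$ makes this possible.

The $i$-th FO answer then involves only $u_1,\dots,u_i$. An LO query $c$ made after $i$ FO calls has $\langle c,v_j\rangle=\langle c,v_i\rangle$ for all $j\ge i$. Hence the minimizing vertex of smallest index is among $v_0,\dots,v_i$, and the oracle returns it. All answers are thus consistent with the final instance.

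Since $\langle u_{N+1},\hat x\rangle=0$, the $N+1$ numbers squared in $f(\hat x)$ sum to $r$. By the Cauchy–Schwarz inequality, $f(\hat x)\ge Lr^2/(8(N+1))$. ∎

On the same class of instances, TCGS needs only $\tilde{\mathcal O}((LD^2/\epsilon)^{1/3})$ gradients.

### 3.2 Randomized methods

Part a) below adapts the $\ell_1$-ball bounds of Guzmán and Nemirovski (2015) and Loginov et al. (2026) to prescribed $D$ and $w$. It uses an odd–even splitting as in Woodworth and Srebro (2016). Part b) is the sparsity argument of Jaggi (2013) and Lan (2013), with a counting step that removes the restriction on the output.

**Theorem 8** *Let $w\ge D$. In each case below, for a suitable $n$ and every randomized method, there is an instance satisfying (1.2), with diameter at most $D$ and $w(X)\le w$, on which the method fails to output an $\epsilon$-solution with probability at least $1/2$.*

*a) The method makes at most $N$ FO calls and, with $k=N+1$,*

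$$\epsilon<\frac L{64}\min\Big\{\frac{D^2}{k^2},\frac{w^2}{k^3\ln(34k^4)}\Big\}.$$

*b) The method makes at most $T\ge1$ LO calls and*

$$\epsilon<\frac L{24T}\min\Big\{D^2,\frac{w^2}{\ln(6T+1)}\Big\}.$$

**Proof** By averaging, it suffices to fix the random choices of the method and to draw the instance at random.

For a), let $n=17k^4$, $r=\min\{D/\sqrt{2k},\,w/(k\sqrt{2\ln(2n)})\}$ and $\theta=r/(2k+2)$. The set

$$X=\Big\{x\in[0,r]^n:\sum_ix_i\le kr\Big\}$$

has diameter at most $r\sqrt{2k}\le D$ and width at most $kr\,\mathbb E\|g\|_\infty\le w$. We reveal it to the method.

Draw distinct indices $i_1,\dots,i_k$ uniformly. Let $C_j$ be the constraint $x_{i_j}\ge x_{i_{j-1}}-\theta$, where $x_{i_0}$ stands for $r$. Let $X_0=X$, and let $X_j$ consist of the points of $X$ satisfying $C_j,C_{j-2},\dots$. Put

$$f_t=\tfrac L4\big[\mathrm{dist}^2(\cdot,X_{t-1})+\mathrm{dist}^2(\cdot,X_t)\big],\qquad f=f_k.$$

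Then $f$ is convex, satisfies (1.2), and vanishes at $r\sum_je_{i_j}\in X$.

Simulate the method by answering its $t$-th query $x^t$ with $f_t$. For $j\in\{t-1,t\}$, the projection $p$ of $x^t$ onto $X_j$ depends only on $i_1,\dots,i_j$. Call $p$ *good* if $p_{i_l}\le\theta$ for all $l>j$. A good $p$ satisfies $C_l$ for every $l\ge j+2$. It is therefore also the projection onto whichever of $X_{k-1},X_k$ has the parity of $j$. So if all $2N$ projections are good, the simulation coincides with the true run on $f$.

The simulated output $\hat x$ depends only on $i_1,\dots,i_N$. Call it good if $\hat x\notin X$ or $\hat x_{i_k}\le\theta$. A point of $X$ has at most $4k^2$ coordinates above $\theta$. By a union bound, all $2N+1$ points are good except with probability at most $2k\cdot k\cdot4k^2/(n-k)\le1/2$.

If $\hat x\in X$ is good, the violations $d_j=(\hat x_{i_{j-1}}-\hat x_{i_j}-\theta)_+$ sum to at least $r-(k+1)\theta=r/2$. Constraints of equal parity involve disjoint coordinates, so

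$$f(\hat x)\ge\tfrac L8\sum_jd_j^2\ge\tfrac{Lr^2}{32k}>\epsilon.$$

For b), let $m=6T$, $n=m^2$ and $r=\min\{D/\sqrt2,\,w/\sqrt{2\ln(m+1)}\}$. Draw a uniform $m$-subset $I$ of the coordinates, and let

$$X=\mathrm{conv}\big(\{0\}\cup\{re_i:i\in I\}\big),\qquad f(x)=\tfrac L2\|x-r\mathbf 1\|^2.$$

The diameter and width bounds hold, and $f$ carries no information about $I$. With an LO oracle that returns vertices, the method has at most $(n+1)^T\le m^{3T}$ possible outputs. A fixed vector with more than $3T$ nonzero entries lies in $X$ with probability at most $(m/n)^{3T+1}=m^{-3T-1}$.

So with probability at least $1-1/m$, the output is infeasible or has at most $3T$ nonzero entries. A feasible point of the latter kind has error at least $\frac{Lr^2}2(\frac1{3T}-\frac1m)=\frac{Lr^2}{12T}>\epsilon$. ∎

Both bounds in (2.19) are therefore optimal up to logarithmic factors. The LO bound is optimal up to a constant once $w^2\ge D^2\ln(2+LD^2/\epsilon)$.

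## 4. Generalizations to other optimization problems

### 4.1 Weakly smooth and non-smooth optimization

Assume that for some $\nu\in[0,1]$,

$$\|f'(x)-f'(y)\|\le L\|x-y\|^\nu,\qquad\forall x,y\in X.\tag{4.1}$$

The case $\nu=0$ covers every convex function whose oracle returns subgradients of norm at most $L/2$. The initialization of Section 2.1, run to accuracy $LD^{1+\nu}$, gives (2.1) with $\Delta_0=2LD^{1+\nu}$.

**Corollary 9** *Assume (4.1), and let $0<\epsilon\le LD^{1+\nu}$ and $S=\lceil\log_2(\Delta_0/\epsilon)\rceil$. Set*

$$N_s=\big(36Lw^{1+\nu}/\Delta_s\big)^{1/(1+2\nu)},\qquad\gamma_s=1/N_s,\qquad\delta_s=w/N_s,$$

*and define $\ell$ as in (2.17). Let $N=(Lw^{1+\nu}/\epsilon)^{1/(1+2\nu)}$. Then TCGS finds an $\epsilon$-solution with probability at least $1-\Lambda$, using $\mathcal O(\ell N)$ FO calls and $\mathcal O\{\ell^2(N+N^3D^2/w^2)\}$ expected LOsep calls.*

**Proof** Let $t=\|y-x\|/(3\gamma_s\delta_s)$. By convexity, (4.1) and the choice of $N_s$,

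$$f(y)-l_f(x;y)\le\langle f'(y)-f'(x),y-x\rangle\le L(3\gamma_s\delta_s)^{1+\nu}t^{1+\nu}\le\tfrac{\gamma_s\Delta_s}4(1+t^2).$$

This is (2.13), and (2.14) holds as before. Apply Theorem 5 with $K_s=\mathcal O(N_s)$ and $M_s=\mathcal O(\ell N_s)$, and sum the geometric series. ∎

The exponents of $1/\epsilon$ are $1/(1+2\nu)$ and $3/(1+2\nu)$. For $\nu<1$ both are smaller than the exponents $2/(1+3\nu)$ and $4/(1+3\nu)$ of universal sliding (Ouyang and Squires, 2021), whose bounds do not involve $w$.

For $\nu=0$ we obtain $\tilde{\mathcal O}(Lw/\epsilon)$ subgradients and $\tilde{\mathcal O}(L^3wD^2/\epsilon^3)$ LOsep calls. The corresponding orders in Lan et al. (2017, Section 4.5) are $\epsilon^{-2}$ and $\epsilon^{-4}$. If subgradients are also available outside $X$, Thekumparampil et al. (2020) obtain order $\epsilon^{-2}$ for both oracles, which is fewer LO calls than ours but more subgradients.

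### 4.2 Saddle point problems

Let $f(x)=\max_{y\in Y}\{\langle Ax,y\rangle-\hat f(y)\}$, where $Y$ is a simple compact convex set of diameter $D_Y$ and $\hat f$ is a simple convex function. Let $\epsilon\le\|A\|DD_Y$ and $y_0\in Y$.

Subtracting $\frac{\epsilon}{2D_Y^2}\|y-y_0\|^2$ inside the maximum changes $f$ by at most $\epsilon/2$. The resulting function satisfies (1.2) with $L=\|A\|^2D_Y^2/\epsilon$ (Nesterov, 2005). Applying (2.19) with accuracy $\epsilon/2$, we find an $\epsilon$-solution with

$$\tilde{\mathcal O}\Big\{\big(\tfrac{\|A\|wD_Y}\epsilon\big)^{2/3}\Big\}\ \text{products with }A\text{ and }A^T\qquad\text{and}\qquad\mathcal O\Big\{\tfrac{\|A\|^2D^2D_Y^2}{\epsilon^2}\Big\}\ \text{LO calls}.$$

Lan et al. (2017, Section 4.3) use $\mathcal O(\|A\|DD_Y/\epsilon)$ products for the same number of linear oracle calls.

### 4.3 Monotone variational inequalities

Let $V:X\to\mathbb R^n$ be monotone and $L$-Lipschitz. We seek $\bar x\in X$ with

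$$\max_{v\in X}\langle V(v),\bar x-v\rangle\le\epsilon.\tag{4.2}$$

This covers smooth convex–concave games in which both players have only linear oracles. As in Loginov et al. (2026), we generate cuts by extragradient steps. Here the weights of the final average come from the transport multipliers and cost no oracle calls.

**Theorem 10** *Let $0<\epsilon\le LD^2$, $\delta=\frac17\sqrt{\epsilon/L}$ and $\ell=12+\ln\frac2\Lambda+4\ln(1+w/\delta)$. A point satisfying (4.2) can be found with probability at least $1-\Lambda$, using $\mathcal O(\ell w\sqrt{L/\epsilon})$ evaluations of $V$ and $\mathcal O\{\ell^2wD^2(L/\epsilon)^{3/2}\}$ expected LOsep calls.*

**Proof** Initialize as in Section 2.1 with $V$ in place of $f'$, and call Procedure 2 until its list is full. At each returned point $p$ compute

$$x=\mathrm{LCG}(V(p),2L,p,\epsilon/2),\qquad d=2L(p-x)+V(x)-V(p).$$

By (2.2), $\langle V(x),x-v\rangle\le\epsilon/2+\langle d,x-v\rangle$ for all $v\in X$. If $d=0$, output $x$, which satisfies (4.2) by monotonicity. Otherwise append the cut $a=d/\|d\|$, $b=\langle a,p\rangle-3\delta$.

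Since $\langle d,p-x\rangle\ge L\|p-x\|^2\ge\|d\|^2/(9L)$, we have for all $v\in X$,

$$\begin{aligned}\langle V(x),x-v\rangle&\le\tfrac\epsilon2+\|d\|(b-\langle a,v\rangle)+3\delta\|d\|-\tfrac{\|d\|^2}{9L}\\&\le\epsilon+\|d\|(b-\langle a,v\rangle),\end{aligned}\tag{4.3}$$

where the last step uses $81L\delta^2/4\le\epsilon/2$.

When the list is full, $U_M\le-2w$ except on an event of probability at most $e^{-\ell}$. The function $H(g):=h_M(g)+\sigma_X(-g)$ then has mean at most $-w$, and it is $(M+2)R$-Lipschitz. By Lemma 3.a),

$$\sum_i\lambda_i(b_i-\langle a_i,v\rangle)\le H(g),\qquad\forall v\in X.$$

Draw $\lceil2\ell(M+2)^2R^2/w^2\rceil$ fresh standard Gaussians, and let $\bar\lambda_i\ge0$ be the average of their multipliers in (2.7). By Gaussian concentration for Lipschitz functions, the average of $H$ over this sample is negative except with probability $e^{-\ell}$. In that case $\sum_i\bar\lambda_i(b_i-\langle a_i,v\rangle)<0$ for all $v\in X$.

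By Theorem 4.a), this inequality survives when we delete the cuts appended by Center. In particular, the remaining $\bar\lambda_i$ are not all zero. For the remaining cuts, with associated $x_i$ and $d_i$, let $\mu_i$ be proportional to $\bar\lambda_i/\|d_i\|$ and sum to one. Then (4.3) gives

$$\sum_i\mu_i\langle V(x_i),x_i-v\rangle\le\epsilon,\qquad\forall v\in X.$$

By monotonicity, $\bar x=\sum_i\mu_ix_i$ satisfies (4.2).

The failure probability is at most $2e^{-\ell}\le\Lambda$. There are at most $2M=\mathcal O(\ell w\sqrt{L/\epsilon})$ evaluations of $V$. Each extragradient step costs $\mathcal O(LD^2/\epsilon)$ LOsep calls by Lemma 1, and Theorem 4.c) bounds the rest. ∎

## References

Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.

G. Braun, S. Pokutta, and D. Zink. Lazifying conditional gradient algorithms. *ICML*, 2017.

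S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214, 2000.

B. Dubois-Taine, F. Bach, Q. Berthet, and A. Taylor. Fast stochastic composite minimization and an accelerated Frank-Wolfe algorithm under parallelization. arXiv:2205.12751, 2022.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 1956.

C. Guzmán. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. *COLT*, 2015.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

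M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149, 2015.

G. Lan, S. Pokutta, Y. Zhou, and D. Zink. Conditional accelerated lazy stochastic gradient descent. *ICML*, 2017. Section numbers refer to the arXiv version.

G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization*, 26, 2016.

T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

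D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.

Y. Nesterov. Universal gradient methods for convex optimization problems. *Mathematical Programming*, 152, 2015.

Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. Preprint, 2026.

Y. Ouyang and T. Squires. Universal conditional gradient sliding for convex optimization. arXiv:2103.11026, 2021.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. *NeurIPS*, 2020.

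B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
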